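# Larger Achievable Rate Regions and Capacity Results for the Cognitive Radio Channel With Common Message

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the discrete memoryless cognitive radio channel with common message (CRCC). Our benchmark is the Rini–Tuninetti–Devroye region with the common message added, which contains a corrected form of the region of Monemizadeh, Abed Hodtani and Fehri. For channels with a deterministic cognitive receiver, we find exactly the weights for which the benchmark always attains the maximum of $\lambda_0R_0+\lambda_1R_1+\lambda_2R_2$ over the capacity region. It does so unless $0<\lambda_1<\lambda_2$ and $\lambda_1<\lambda_0<\lambda_1+\lambda_2$. For every weight in this cone and every $k$, we construct deterministic channels on which a code over $k+1$ slots beats the benchmark and all its extensions to at most $k$ letters, by arbitrarily many bits. We also obtain the whole capacity region of three classes of channels, and the weighted sum capacity of every CRCC when $\lambda_0\ge\lambda_1+\lambda_2$.

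## I. INTRODUCTION

In the cognitive radio channel (CRC), two sender–receiver pairs interfere, and the second sender knows the message of the first in advance. Rini, Tuninetti and Devroye (RTD) [2] gave a single-letter inner bound that contains the earlier ones. They also proved that it is the capacity region when the cognitive receiver is deterministic.

The CRCC [1] adds a message that both senders know and both receivers decode. The main theorem of [1] is an inner bound, with no converse. As printed it needs a correction, which we give in Section IV. Converses are known for special cases. Liang et al. [5] solved the case with no private primary message. If the primary input is constant, the CRCC is a broadcast channel. Marton's region [3] is then optimal when one receiver is deterministic [4], and it is always optimal in the directions $\lambda_0\ge\lambda_1+\lambda_2$ [6].

On noisy channels, two-letter codes can beat the Han–Kobayashi region [7] and Marton's region [8]. The broadcast capacity region also has a description with a stationarity constraint, but without cardinality bounds [9]. These results do not decide whether the benchmark stays optimal for a deterministic cognitive receiver once a common message is present.

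We settle that question for every weight vector. Outside one open cone, we prove a converse that matches an explicit, computable region. For each weight inside the cone, we give a code that beats the benchmark on a channel with two deterministic outputs. The same construction beats any fixed multi-letter extension of the benchmark. Section II defines the model, Section III states the results, Section IV relates them to earlier regions, and Section V concludes.

## II. DEFINITIONS

All alphabets are finite and logarithms are binary. We write $X=(X_1,X_2)$ and $s^+=\max\{s,0\}$. "$A$ determines $B$" means that $B$ is a function of $A$.

*Definition 1 (CRCC):* The channel is memoryless with law $p(y_1y_2|x_1x_2)$. The messages $M_0,M_1,M_2$ are independent and uniform, with rates $R=(R_0,R_1,R_2)$. The primary input $X_1^n$ is a function of $(M_0,M_1)$, and the cognitive input $X_2^n$ is a function of all three messages. Receiver $j$ must recover $(M_0,M_j)$ with vanishing average error probability. The capacity region $\mathcal C$ is the closure of the set of achievable triples.

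*Definition 2 (Deterministic receivers):* The CRCC is *semi-deterministic* if $X$ determines $Y_2$. It is *deterministic* if $X$ determines both outputs.

*Definition 3 (Weights):* For $\lambda\in\mathbb R_+^3$ and a region $\mathcal A$, let $h_\lambda(\mathcal A)=\sup_{R\in\mathcal A}\lambda\cdot R$. Put
$$\Lambda=\{\lambda:\ 0<\lambda_1<\lambda_2,\ \ \lambda_1<\lambda_0<\lambda_1+\lambda_2\}.\tag{1}$$

## III. MAIN RESULTS

### A. Achievable Rate Regions for the CRCC

Consider auxiliaries with $(Q,P,W,U,V)-X-(Y_1,Y_2)$ Markov, such that
$$\begin{gathered}P\text{ determines }(Q,X_1),\qquad W\text{ determines }Q,\\ U\text{ determines }(P,W),\qquad V\text{ determines }W.\end{gathered}\tag{2}$$
Here $Q$ is the cloud center, $P$ the primary codeword, $W$ the public cognitive codeword, and $U,V$ the private codewords.

Let $\mathcal R_1$ be the closure of the set of nonnegative triples with
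$$R_0\le T_0,\qquad R_0+R_1\le T_0+T_1+S_1,\qquad R_2\le T_2+S_2$$
for some such auxiliaries and some $T_0,T_1,S_1,T_2,S_2,\rho_1,\rho_2\ge0$ satisfying

$$\rho_2\ge I(V;P|W)\tag{3-1}$$
$$\rho_1+\rho_2\ge I(U;V|W)\tag{3-2}$$
$$S_1+\rho_1\le I(U;Y_1|PW)\tag{3-3}$$
$$T_1+S_1+\rho_1\le I(U;Y_1|W)+I(P;W|Q)\tag{3-4}$$
$$T_2+S_1+\rho_1\le I(U;Y_1|P)\tag{3-5}$$
$$T_1+T_2+S_1+\rho_1\le I(U;Y_1|Q)\tag{3-6}$$
$$T_0+T_1+T_2+S_1+\rho_1\le I(U;Y_1)\tag{3-7}$$
$$S_2+\rho_2\le I(V;Y_2|W)\tag{3-8}$$
$$T_2+S_2+\rho_2\le I(V;Y_2|Q)-I(P;W|Q)\tag{3-9}$$
$$T_0+T_2+S_2+\rho_2\le I(V;Y_2)-I(P;W|Q).\tag{3-10}$$

Let $\mathcal R_k$ be $1/k$ times the region $\mathcal R_1$ of the channel formed by $k$ uses.

*Theorem 1:* For every CRCC and every $k\ge1$, $\mathcal R_k\subseteq\mathcal C$.

*Proof:* See Appendix A.

The region $\mathcal R_1$ is our benchmark. It is the region of [2, Theorem V.1] with $M_0$ placed in the cloud center, and we claim no novelty for it. The main results are Theorems 3 and 4.

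### B. An Explicit Region for Semi-Deterministic Channels

Let $\mathcal D$ be the set of nonnegative triples satisfying

$$R_0+R_1\le I(U;Y_1)\tag{4-1}$$
$$R_2\le H(Y_2|QX_1)\tag{4-2}$$
$$R_0+R_2\le I(Q;Y_2)+H(Y_2|QX_1)\tag{4-3}$$
$$R_0+R_1+R_2\le \min_{j=1,2}I(Q;Y_j)+I(U;Y_1|Q)+H(Y_2|U)\tag{4-4}$$
$$2R_0+R_1+R_2\le I(Q;Y_2)+I(U;Y_1)+H(Y_2|U)\tag{4-5}$$

for some $p(q,u,x_1,x_2)$ under which $U$ determines $(Q,X_1)$. In particular, $\mathcal D$ contains the point
$$\Big(\min_jI(Q;Y_j),\ I(U;Y_1|Q),\ H(Y_2|U)\Big).\tag{5}$$

By the support lemma [13], it suffices to take $|\mathcal Q|\le|\mathcal X_1||\mathcal X_2|+4$, with at most $|\mathcal X_2|+1$ values of $U$ for each $(q,x_1)$. Hence $\mathcal D$ is closed and computable.

*Theorem 2:* For every semi-deterministic CRCC, $\mathcal D\subseteq\mathcal R_1$.

*Proof:* See Appendix B.

### C. Capacity Results

*Theorem 3:*

(a) For every CRCC, $h_\lambda(\mathcal C)=h_\lambda(\mathcal R_1)$ whenever $\lambda_0\ge\lambda_1+\lambda_2$.

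(b) For every semi-deterministic CRCC, $h_\lambda(\mathcal C)=h_\lambda(\mathcal R_1)=h_\lambda(\mathcal D)$ whenever $\lambda\notin\Lambda$.

(c) A semi-deterministic CRCC has $\mathcal C=\mathcal D$ in each of the following cases:

1. The law of $Y_1$ given $X$ depends only on $X_1$.
2. The channel is deterministic and $Y_1$ determines $X_1$.
3. The inputs range over vector spaces over a finite field, and both outputs are linear functions of $X$.

*Proof:* See Appendix C.

### D. Strictly Larger Rate Regions

*Theorem 4:* Let $\lambda\in\Lambda$ and $k\ge1$. There are a constant $\gamma=\gamma(\lambda,k)>0$ and, for infinitely many $N$, a deterministic CRCC with alphabets of size $2^{O(N)}$ such that
$$h_\lambda(\mathcal C)\ \ge\ h_\lambda(\mathcal R_{k+1})\ \ge\ \max_{n\le k}h_\lambda(\mathcal R_n)+\gamma N .$$

*Proof:* See Appendix D.

All rates on these channels are $O(N)$, so the gain is also a fixed fraction of the weighted sum capacity.

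In the construction, the primary input specifies a list, and the cognitive sender picks its receiver's output from that list. The pick also adds interference at the primary receiver. The new code keeps the same list and the same pick for $k+1$ slots, up to shifts. Receiver 1 learns one piece of the interference in each slot and then cancels all of it. Receiver 2 reads common information from the shifts.

Theorems 3 and 4 together give an exact classification.

*Corollary 1:* The equality $h_\lambda(\mathcal C)=h_\lambda(\mathcal R_1)$ holds for all semi-deterministic CRCCs if and only if $\lambda\notin\Lambda$. The same is true for the class of deterministic CRCCs.

## IV. RAMIFICATIONS OF MAIN RESULTS

### A. The Earlier Region for the CRCC

In this subsection, $W_0,W_1,U_1,W_2,U_2$ and $A_i,\dots,H_i$ are the auxiliaries and constants of [1, Theorem 1].

*Remark 1:* The region of [1], as printed, is not always achievable. Let $Y_1=Y_2=X_2$ be a uniform bit. Let $W_0,U_1,U_2$ be constant, let $W_1$ be an independent uniform bit, and put $W_2=(W_1,X_2)$. Then $A_i=D_i=E_i=G_i=H_i=1$ for $i=1,2$, and the other constants are nonnegative. The region therefore contains $(0,1,1)$, although the sum capacity is one bit.

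*Remark 2:* To correct it, subtract $I(W_1;W_2|W_0)$ from $A_1$ and $A_2$, and subtract $I(U_1;W_1|W_0)$ from $C_1$. As in the proof in [1], let $(W_0,W_1,U_1)$ determine $X_1$. The corrected region lies in $\mathcal R_1$. To see this, take
$$Q=(W_0,W_1),\quad P=(Q,U_1),\quad W=(Q,W_2),\quad U=(P,W),\quad V=(W,U_2),$$
with $\rho_1=0$ and $\rho_2=I(V;P|W)$. Set our $(T_0,T_1,S_1,T_2,S_2)$ equal to their $(T_0+T_1,S_1,0,T_2,S_2)$. Then (3-1)–(3-3) hold, and (3-4)–(3-10) are their constraints with constants $A_1,C_1,E_1,H_1,A_2,D_2,H_2$, after the correction. Thus Theorem 4 is a strict improvement on the corrected region as well.

### B. Cognitive Radio and Broadcast Channels

*Remark 3:* With $R_0=0$ and $P=(Q,X_1)$, inequalities (3-1)–(3-10) are those of RTD, with the user indices exchanged. With $X_1,P,Q$ constant and $T_1=0$, they give Marton's region with a common message. On deterministic channels, both special cases are optimal [2], [4]. The gain in Theorem 4 therefore needs both the common message and the primary input.

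### C. Linear Deterministic Channels

*Remark 4:* In the linear case of Theorem 3(c), the proof shows that $\mathcal C$ is given by
$$\begin{gathered}R_0+R_1\le H(Y_1),\qquad R_0+R_2\le H(Y_2),\qquad R_2\le H(Y_2|X_1),\\ R_0+R_1+R_2\le H(Y_1)+H(Y_2|X_1Y_1),\end{gathered}\tag{6}$$
with $X$ uniform. Every term is computed from ranks of the channel matrices.

## V. CONCLUSION

For the semi-deterministic CRCC, five inequalities give the weighted sum capacity for all weights outside $\Lambda$, and the whole capacity region for three classes. For each weight in $\Lambda$ and each $k$, some deterministic channel admits rates beyond all extensions of the benchmark to at most $k$ letters. These channels depend on $\lambda$ and $k$. We do not determine the weighted sum capacity of an arbitrary semi-deterministic channel for $\lambda\in\Lambda$.

## APPENDIX A
## PROOF OF THEOREM 1

It suffices to treat $k=1$. We use the random binning method of [10]. Let $(Z_1,\dots,Z_l,Z)$ be an i.i.d. source, and bin each $Z_i^n$ independently at rate $r_i$. We need two facts.

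* If $\sum_{i\in I}r_i<H(Z_I|Z)$ for all nonempty $I$, the indices become uniform, mutually independent and independent of $Z^n$, in expected total variation [10, Theorem 1].
* If $\sum_{i\in I}r_i>H(Z_I|Z_{I^c}Z)$ for all nonempty $I$, the indices and $Z^n$ determine all $Z_i^n$ with probability tending to one (Slepian–Wolf; see [13]).

**Codebook generation:** Fix a small $\zeta>0$. Bin $Q^n,P^n,W^n,U^n,V^n$ at the respective rates
$$H(Q)-\zeta,\quad H(P|Q)-\zeta,\quad H(W|P)-\zeta,\quad H(U|PW)-\rho_1,\quad H(V|W)-\rho_2 .$$
Split each index into a public part and a message part. The message parts have rates $T_0,T_1,T_2,S_1,S_2$, respectively.

We may assume that all public rates are positive. Otherwise, append to each auxiliary an independent variable of large entropy, and copy it into the auxiliaries that determine it. This changes no term of (3-1)–(3-10).

Let $M_0$ be a portion of rate $R_0$ of the message part for $Q$. Let $M_1$ consist of the rest of that part and the message parts for $P$ and $U$. Let $M_2$ consist of the message parts for $W$ and $V$.

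**Encoding:** Choose all indices uniformly and independently. Sender 1 draws $P^n$ from its conditional law given the indices of $Q$ and $P$. This determines $X_1^n$. Sender 2 shares the randomness of sender 1, so it knows $P^n$. It draws $(U^n,V^n,X_2^n)$ from the conditional law given $P^n$ and the other three indices.

The first fact applies to $(Q,P)$ with $Z$ constant. By (3-1) and (3-2), it also applies to $(W,U,V)$ with $Z=P$. Hence the joint law produced by the senders is within $o(1)$ of that of the binned i.i.d. source.

**Error analysis:** Suppose receiver 1 has the public indices and one extra bin index of $U^n$, of rate $4\zeta$. By (2), the only Slepian–Wolf conditions that matter are those for
$$\{U\},\quad\{P,U\},\quad\{W,U\},\quad\{P,W,U\},\quad\{Q,P,W,U\}.$$
They follow from (3-3)–(3-7), in this order. Likewise, give receiver 2 an extra index of $V^n$ of rate $4\zeta$. Its conditions, for $\{V\}$, $\{W,V\}$ and $\{Q,W,V\}$, follow from (3-8)–(3-10).

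Let $\Theta$ collect the binning maps, the public indices and the senders' randomness. Removing the extra indices and using Fano's inequality gives
$$H(M_0M_j|Y_j^n\Theta)\le4\zeta n+o(n),\qquad j=1,2 .$$
Now regard a block as one use of a channel with independent inputs $M_0,M_1,M_2$ and time-sharing variable $\Theta$. Use three independent random outer codes, and decode each while treating the others as noise. This achieves the rates $(R_i-5\zeta)^+$. Fix a good realization of the shared randomness and let $\zeta\to0$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Let $R$ satisfy (4-1)–(4-5). Take $P=(Q,X_1)$, $W=Q$, $V=(Q,Y_2)$, $T_2=S_1=0$ and $S_2=R_2$. Put
$$\rho_1=\max\{0,\ R_2-H(Y_2|U),\ R_0+R_2-I(Q;Y_2)-H(Y_2|U)\},\qquad \rho_2=I(U;Y_2|Q)-\rho_1,$$
$$T_0=\min\{R_0+R_1,\ I(Q;Y_2)+H(Y_2|U)+\rho_1-R_2\},\qquad T_1=R_0+R_1-T_0 .$$

These definitions give $T_0\ge R_0$, (3-2) and (3-8)–(3-10). By (4-2) and (4-3), $\rho_1\le I(U;Y_2|P)$, which gives (3-1). Inequality (3-7) follows from (4-1), (4-4) and (4-5). If $T_1>0$, then (4-4) gives $T_1+\rho_1\le I(U;Y_1|Q)$. So all constraints hold when $\rho_1\le I(U;Y_1|P)$.

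If $\rho_1>I(U;Y_1|P)$, the same bounds give $T_1\le I(P;Y_1|Q)$ and $T_0+T_1\le I(P;Y_1)$. In that case keep the message rates, replace $U$ by $P$, set $\rho_1=0$, and lower $\rho_2$ to $I(P;Y_2|Q)$. All constraints then hold. ∎

## APPENDIX C
## PROOF OF THEOREM 3

By Fano's inequality and the closedness of $\mathcal D$, it suffices to consider, for an arbitrary code, the triple
$$R_0=\tfrac1n\min_jI(M_0;Y_j^n),\qquad R_j=\tfrac1nI(M_j;Y_j^n|M_0),\quad j=1,2.$$
Let $J$ be a uniform time index, and let $X,Y_1,Y_2$ be the symbols at time $J$.

We use the usual broadcast channel auxiliaries, as in [11]. For a set $G$ of messages, put $\tilde G=(J,G,Y_1^{J-1},Y_{2,J+1}^n)$. The Csiszár sum identity [13] states that
$$\sum_iI(Y_{2,i+1}^n;Y_{1i}|G\,Y_1^{i-1})=\sum_iI(Y_1^{i-1};Y_{2i}|G\,Y_{2,i+1}^n).$$
Call this value $ne(G)\ge0$. By the chain rule, $\frac1nI(X^n;Y_j^n|G)=I(X;Y_j|\tilde G)+e(G)$ for both $j$. Since $\frac1nI(X^n;Y_j^n)\le I(X;Y_j)$, we get
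$$\tfrac1nI(G;Y_j^n)\le I(\tilde G;Y_j)-e(G).\tag{7}$$

For $G=M_0$, $(M_0,M_1)$ and $(M_0,M_2)$, denote $\tilde G$ by $Q,U,V$ and $e(G)$ by $e_0,e_1,e_2$. Then $U$ determines $(Q,X_1)$, and
$$R_0\le\min_jI(Q;Y_j)-e_0,\qquad R_1=I(U;Y_1|Q)+e_0-e_1,\qquad R_2\le I(X;Y_2|U)+e_1 .\tag{8}$$

**Part (a).** This extends [6, Theorem 3]. By (7), (8) and symmetry,
$$I(U;Y_1)\ge R_0+R_1+e_1,\quad I(U;Y_2)\ge R_0+e_1,\quad I(X;Y_2|U)\ge R_2-e_1,$$
$$I(V;Y_2)\ge R_0+R_2+e_2,\quad I(V;Y_1)\ge R_0+e_2,\quad I(X;Y_1|V)\ge R_1-e_2 .$$
Choose $\phi\in[0,1]$ with $\phi R_1=(1-\phi)R_2$, and call this value $g$. Define new auxiliaries using an independent coin, whose outcome is included in $Q^*$.

* With probability $\phi$, put $Q^*=U^*=U$ and $V^*=(U,X)$.
* Otherwise, put $Q^*=V^*=V$ and $U^*=(V,X)$.

Let $W^*=Q^*$ and $P^*=U^*$. All binning terms vanish, so $\mathcal R_1$ contains
$$R^*=\big(\min_jI(Q^*;Y_j),\ I(U^*;Y_1|Q^*),\ I(V^*;Y_2|Q^*)\big).$$
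This point satisfies
$$R_0^*\ge R_0+g+\phi e_1+(1-\phi)e_2,\qquad R_1^*\ge R_1-g-(1-\phi)e_2,\qquad R_2^*\ge R_2-g-\phi e_1 .$$
Hence $\lambda\cdot R^*\ge\lambda\cdot R$ when $\lambda_0\ge\lambda_1+\lambda_2$.

**Part (b).** Now $I(X;Y_2|U)=H(Y_2|U)$. We also have $R_2\le H(Y_2|X_1)$ and $R_0+R_2\le H(Y_2)$. Four cases cover the complement of $\Lambda$. In each we find a point of $\mathcal D$ with weighted sum at least $\lambda\cdot R$.

*Case $\lambda_0\ge\lambda_1+\lambda_2$.* The point $R^*$ has the form (5).

*Case $\lambda_2\le\lambda_1\le\lambda_0$.* By (8), the weighted sum of (5) is at least $\lambda\cdot R+(\lambda_0-\lambda_1)e_0+(\lambda_1-\lambda_2)e_1$.

*Case $\lambda_0\le\lambda_1$.* By (8), the point $(0,R_0+R_1,R_2)$ satisfies (4-1)–(4-5) with the same $U$ and a constant $Q$.

*Case $\lambda_1=0$, $\lambda_0<\lambda_2$.* We have
$$R_0+R_2\le s:=\min\{H(Y_2),\ I(U;Y_1)+H(Y_2|U)\}.$$
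If $I(U;Y_1|X_1)<I(U;Y_2|X_1)$, replace $U$ by $X_1$, which does not decrease $s$. So we may assume $I(U;Y_1|X_1)\ge I(U;Y_2|X_1)$. Then $(s-H(Y_2|X_1),\,0,\,H(Y_2|X_1))$ is nonnegative and satisfies (4-1)–(4-4) with $Q=X_1$. Its first coordinate is at most $I(X_1;Y_2)$, so (4-5) holds too. Its weighted sum is $\lambda_0s+(\lambda_2-\lambda_0)H(Y_2|X_1)\ge\lambda\cdot R$.

**Part (c).** In case 1, $Y_1^n$ and $Y_2^n$ are independent given $(M_0,M_1)$. Thus $e_1=0$, and (8) implies (4-1)–(4-5).

In cases 2 and 3 the channel is deterministic, and $R_0+R_1\le H(Y_1)$. Moreover,
$$n(R_0+R_1+R_2)\le I(M_0M_1;Y_1^n)+H(Y_2^n|M_0M_1)\le H(Y_1^n)+H(Y_2^n|Y_1^nM_0M_1),\tag{9}$$
$$n(R_0+R_1+R_2)\le I(M_0;Y_2^n)+H(Y_1^nY_2^n|M_0)=H(Y_2^n)+H(Y_1^n|Y_2^nM_0).\tag{10}$$

In case 2, redefine $Q=(J,M_0,Y_2^{J-1})$ and $U=(Q,Y_1)$, which determines $X_1$. The chain rule gives $R_0\le I(Q;Y_2)$ and $R_2\le H(Y_2|QX_1)$. By (9) and (10), the sum rate is at most both $H(Y_1)+H(Y_2|Y_1Q)$ and $H(Y_2)+H(Y_1|Y_2Q)$. These are the two bounds in (4-4). Inequalities (4-3) and (4-5) follow by adding $R_0\le I(Q;Y_2)$.

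In case 3, the bounds above give (6), because the uniform input maximizes each entropy in (6). For achievability, let $X$ be uniform and $U=(Q,X_1,Y_1)$. Let $Q$ time-share between two choices: the linear functionals of $Y_2$ that are determined by $X_1$, and those that are determined by $(X_1,Y_1)$. Then $\theta=I(Q;Y_2)$ can be any number between $I(X_1;Y_2)$ and $I(X_1Y_1;Y_2)$. Counting dimensions gives
$$I(Q;Y_1)\le\theta,\qquad H(Y_2|QX_1)=H(Y_2)-\theta,\qquad H(Y_2|U)=H(Y_2|X_1Y_1).$$
Given $R$ satisfying (6), take $\theta=\min\{I(X_1Y_1;Y_2),\,H(Y_2)-R_2\}$. Then (4-1)–(4-4) hold. If the first term attains the minimum, (4-5) is the sum of (4-1) and (4-3). Otherwise $R_0\le\theta$, and (4-5) follows from (4-4). ∎

## APPENDIX D
## PROOF OF THEOREM 4

Fix $\lambda\in\Lambda$ and $k$. Put $m=k+1$, $\mu=\lambda_2-\lambda_1$ and $\nu=\lambda_0-\lambda_1$. By (1), $\mu>0$ and $0<\nu<\lambda_2$.

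Choose $a\in(0,\lambda_1)$ so small that $\nu+a<\lambda_2$. If $\nu<\mu$, require also $\nu+a\le\mu$. Define the positive numbers
$$\alpha=\lambda_1-a,\qquad\beta=\nu+a,\qquad\varepsilon=\lambda_2-\beta ,$$
so that $\alpha+\beta=\lambda_0$. For a deterministic channel and a variable $G$ jointly distributed with its inputs, let
$$F_0(G)=-\beta H(Y_2|G)+\mu H(Y_2|X_1G)+\lambda_1H(Y_2|X_1Y_1G),$$
$$F=aH(Y_1)+F_0(\emptyset).$$

We first bound $\mathcal R_1$ in terms of $F$. We then build the channel from two parallel components, bound $F$ on them, and give the code.

### A. An Upper Bound on the Benchmark

*Lemma 1:* For every deterministic CRCC,
$$h_\lambda(\mathcal R_1)\le\alpha\log|\mathcal Y_1|+\beta\log|\mathcal Y_2|+\max_{p(x)}F .$$

*Proof:* Put $\Sigma_2=T_2+S_2$ and $\Sigma=T_0+T_1+S_1+\Sigma_2$. Then $\lambda\cdot R\le\lambda_1\Sigma+\nu T_0+\mu\Sigma_2$.

Whenever $G'$ determines $G$, we have $I(V;Y_2|G)-I(V;G'|G)\le H(Y_2|G')$. Combining this with (3-1), (3-2) and the constraints listed on the right gives
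$$\begin{aligned}
\Sigma&\le I(U;Y_1)+H(Y_2|U)&&\text{(3-7), (3-8)}\\
\Sigma-T_0&\le I(U;Y_1|Q)+H(Y_2|U)&&\text{(3-6), (3-8)}\\
\Sigma&\le I(W;Y_2)+I(U;Y_1|W)+H(Y_2|U)&&\text{(3-4), (3-10)}\\
\Sigma+T_0&\le I(W;Y_2)+I(U;Y_1)+H(Y_2|U)&&\text{(3-7), (3-10)}\\
T_0+\Sigma_2&\le I(G;Y_2)+H(Y_2|GX_1),\quad G\in\{Q,W\}&&\text{(3-10)}\\
\Sigma_2&\le H(Y_2|QX_1)&&\text{(3-9).}
\end{aligned}$$

If $\nu<\mu$, take $G=Q$ and add these with the weights $(\alpha,a,0,0,\beta,\mu-\beta)$. If $\nu\ge\mu$, take $G=W$ and the weights $(\varepsilon,0,a,\nu-\mu,\mu,0)$. In both cases the weights are nonnegative, and the result is
$$\lambda\cdot R\le\alpha I(G;Y_1)+\beta I(G;Y_2)+\lambda_1\big[I(U;Y_1|G)+H(Y_2|U)\big]+\mu H(Y_2|GX_1).$$

Finally, $H(Y_2|U)-H(Y_1|U)\le H(Y_2|Y_1U)\le H(Y_2|X_1Y_1G)$. So the right side is at most
$$\alpha H(Y_1)+\beta H(Y_2)+aH(Y_1|G)+F_0(G).$$
The last two terms form an average of values of $F$. ∎

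### B. The List Component

**Parameters:** Choose a rational $p_0\in(0,\frac12)$ with
$$(1-2p_0)^2\le(\lambda_2/\beta-1)(\lambda_2/\lambda_1-1).\tag{11}$$
Let $t$ be the binary entropy of $p_0$, and put $\iota=1-t>0$. For a positive integer $L$, define $\eta>0$ by
$$\lambda_2\eta-\beta L-\lambda_1m=-a\iota .\tag{12}$$
Since $\beta<\lambda_2$, we can fix $L$ so large that
$$\delta:=L-\eta\ge\max\{m,\ (\mu m+a)/\beta\}.\tag{13}$$
Put $\tau=\delta+mt$, and fix an integer $D\ge(k+5)L+\lambda_2L/a+1$.

Let $N$ run through the multiples of $m$ for which $p_0N$ is an integer. Constants in $O(\cdot)$ depend only on the parameters fixed before $N$, and never on an input distribution.

**Lists:** For $c\in\mathbb F_2^{LN}$, let $\bar c=(\bar c_1,\dots,\bar c_m)$ be its first $m$ blocks of $N$ bits. Let $\mathcal Z$ be the set of pairs $z=(c,K)$, with $K=(K_1,\dots,K_m)\in\mathbb F_2^{mN}$, such that each $K_j+\bar c_j$ has Hamming weight $p_0N$. Then
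$$(N+1)^{-m}2^{(L+mt)N}\le|\mathcal Z|\le2^{(L+mt)N}\le 2^{2LN}.$$
A shift $\sigma\in\mathbb F_2^{LN}$ permutes $\mathcal Z$ by $z+\sigma=(c+\sigma,K+\bar\sigma)$.

Let $\Omega=(\mathbb F_2^{DN})^m$ and $|\mathcal X_2|=\lceil2^{\eta N}\rceil$. The next lemma is the standard probabilistic construction of a sampler.

*Lemma 2:* There is a map $\Gamma:\Omega\times\mathcal X_2\to\mathcal Z$ with the following property. For every nonempty $\mathcal S\subseteq\mathcal Z$, all but at most $|\mathcal Z|$ values $\omega\in\Omega$ satisfy
$$\#\{x_2:\Gamma(\omega,x_2)+\sigma\in\mathcal S\}\le2^{(\log|\mathcal S|-\tau N)^++O(\log N)}\quad\text{for every }\sigma.\tag{14}$$

*Proof:* Choose all values of $\Gamma$ independently and uniformly. For fixed $\mathcal S,\omega,\sigma$, the count is binomial with mean
$$\bar s=|\mathcal X_2||\mathcal S|/|\mathcal Z|\le2(N+1)^m2^{-\tau N}|\mathcal S| .$$
By the Chernoff bound, the count reaches $s$ with probability at most $2^{-s}$ whenever $s\ge6\bar s$. Take $s=6\bar s+(mD+L)N+2$, which is within the bound (14).

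For fixed $\mathcal S$, a given $\omega$ then fails for some $\sigma$ with probability at most $1/(4|\Omega|)$. These events are independent over $\omega$. Hence $|\mathcal Z|$ or more values fail with probability at most $4^{-|\mathcal Z|}$. A union bound over the $2^{|\mathcal Z|}$ sets $\mathcal S$ finishes the proof. ∎

**Channel:** Fix such a map $\Gamma$. The primary input is $X_1=(\omega,\sigma,j,r)$. Here $\omega=(\omega_1,\dots,\omega_m)\in\Omega$, $\sigma$ is a shift, $j\in\{1,\dots,m\}$, and $r\in\mathbb F_2^{mN}$ has its $j$th block equal to zero. With $z=(c,K)=\Gamma(\omega,X_2)+\sigma$, the outputs are
$$Y_1=(\omega_j,\ K+r),\qquad Y_2=c .$$

*Lemma 3:* Let $G$ take at most $2^{kLN}$ values and have any joint distribution with the inputs. Put $\chi=1$ if $G$ is constant and $\chi=0$ otherwise. Then
$$aH(Y_1)+F_0(G)\le a(D+m)N-\chi a\iota N+O(\log N).$$

*Proof:* Define
$$i_c=-\log p(c|G),\qquad i_K=-\log p(K|G),\qquad i_z=-\log p(z|G).$$
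Thus $H(Y_2|G)=\mathbb E\,i_c$ and $i_z-i_K=-\log p(c|K,G)$.

*Step 1: Exceptional inputs.* For all values $g,K'$ and integers $l\ge0$, consider the sets
$$\{z:p(z|g)\ge2^{-l}\}\qquad\text{and}\qquad\{(c,K'):p(c|K',g)\ge2^{-l}\}.$$
Each has at most $2^l$ elements. They form at most $2^{kLN}(1+2^{mN})$ nested families, and each family has at most $|\mathcal Z|$ distinct nonempty members. Call $\omega$ *bad* if (14) fails for one of these sets, and *good* otherwise. By Lemma 2, at most $2^{(k+5)LN+1}$ values are bad.

*Step 2: Counting.* Let $J$ consist of $\lceil i_c\rceil$, $\lceil i_z\rceil$, $\lceil i_z-i_K\rceil$, the index $j$, and the indicator that $\omega$ is bad. The three rounded values are nonnegative integers with mean $O(N)$, so $H(J)=O(\log N)$. Conditioning an entropy on $J$ therefore lowers it by at most $O(\log N)$.

Suppose $\omega$ is good. Up to $O(\log N)$, we have the following bounds on the logarithm of the number of possible values.

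* For $Y_2$ given $(J,X_1,G)$, the bound is $(i_z-\tau N)^+$, by (14).
* For $Y_2$ given $(J,X_1,Y_1,G)$, the bound is $(i_z-i_K-\tau N)^+$. This uses (14) and the fact that $(X_1,Y_1)$ determines $K$.
* For $Y_1$ given $J$, the bound is $(D+m)N-\chi(\iota N-i_c)^+$. Indeed, if $G$ is constant, then $c$ has at most $2^{\lceil i_c\rceil}$ values. The $j$th block of $K+r$ equals $K_j$, so it has at most $2^{\lceil i_c\rceil+tN}$ values.

If $\omega$ is bad, $Y_1$ has at most $2^{((k+5)L+m)N+1}$ values, and $Y_2$ has at most $2^{LN}$ values. Using the choice of $D$, we conclude that
$$aH(Y_1)+F_0(G)\le a(D+m)N+\mathbb E\Delta+O(\log N),$$
where $\Delta=-aN$ for bad $\omega$, and for good $\omega$
$$\Delta=-\chi a(\iota N-i_c)^+-\beta i_c+\mu(i_z-\tau N)^++\lambda_1(i_z-i_K-\tau N)^+ .$$

*Step 3: Three error terms.* Put $\theta=\beta/\lambda_2$ and $\theta'=\lambda_1/\lambda_2$, both in $(0,1)$. Define
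$$\xi_1=i_z-i_c-mtN,\qquad\xi_2=i_K-mN,$$
$$\xi_3=i_z-\theta i_c-\theta'i_K-(L+mt-\theta L-\theta'm)N .$$
We claim that $\mathbb E\,2^{\xi_l}\le1$ for $l=1,2,3$. For $l=1,2$, this holds because $K$ has at most $2^{mtN}$ values given $c$, and at most $2^{mN}$ values in all.

For $l=3$ we use the two-function Bonami–Beckner inequality [12, Ch. 10]. Let $b$ be a uniform binary string, and obtain $b'$ by flipping each bit independently with probability $p_0$. If $s,s'>0$ and $(1-2p_0)^2\le ss'$, then
$$\mathbb E f(b)f'(b')\le\|f\|_{1+s}\|f'\|_{1+s'},$$
with norms taken under the uniform measure.

Apply this to strings of length $LN$, with $c=b$ and with $K$ the first $mN$ bits of $b'$. Each point of $\mathcal Z$ then has probability $2^{-(L+mt)N}$. By (11) we may take $1+s=1/\theta$ and $1+s'=1/\theta'$. For every $g$ this gives
$$\sum_{(c,K)\in\mathcal Z}p(c|g)^\theta p(K|g)^{\theta'}\le2^{(L+mt)N}\,2^{-\theta LN}\,2^{-\theta'mN},$$
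which proves the claim. By Jensen's inequality, $\mathbb E\,\xi_l^+\le\mathbb E\log(1+2^{\xi_l})\le1$.

*Step 4: A pointwise bound.* Let $\omega$ be good. There are three cases.

* Suppose $i_z\le\tau N$. Then the last two terms of $\Delta$ vanish. Since $\beta\ge a$, we get $\Delta\le-\chi a\iota N$.
* Suppose $i_z-i_K\le\tau N<i_z$. Then $i_c>\delta N-\xi_1$ and $i_z-\tau N\le mN+\xi_2$. By (13), $\Delta\le-aN+\beta\xi_1+\mu\xi_2$.
* Suppose $i_z-i_K>\tau N$. Then (12) gives
$$\Delta\le\lambda_2i_z-\beta i_c-\lambda_1i_K-\lambda_2\tau N=\lambda_2\xi_3-a\iota N .$$

Together with the bad case, this shows $\mathbb E\Delta\le-\chi a\iota N+\beta+\mu+\lambda_2$. ∎

### C. The Line Component

Let $q=2^{(m-1)LN/m}$, and fix an integer $d\ge a/\min\{\nu,\varepsilon\}$. The primary input is a point $v=(v_0,\bar v)\in\mathbb F_q\times\mathbb F_q^d$. The cognitive input is $s\in\mathbb F_q^d$. The outputs are
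$$Y_1'=v,\qquad Y_2'=(s,\ \bar v+v_0s).$$
Thus $Y_2'$ names a line of $q$ points through $v$. On this component, $F$ equals
$$F'=aH(v|Y_2')-\nu H(Y_2')+(\lambda_2-a)H(Y_2'|v).\tag{15}$$

*Lemma 4:* For $n$ uses and any input distribution, $F'\le n(\varepsilon d\log q+a)$.

*Proof:* Expand each term of (15) by the chain rule, keeping only the past of $Y_2'$ as additional conditioning. This bounds $F'$ by a sum of $n$ averages of one-use values. So it suffices to treat $n=1$.

Let $\tilde v$ be a conditionally independent copy of $v$ given $Y_2'$, and put $\pi=\Pr(\tilde v\ne v)$. Fano's inequality gives
$$H(v|Y_2')=H(v|Y_2'\tilde v)\le1+\pi\log q .$$
Two distinct points determine their line. Hence
$$H(Y_2'|v)=I(Y_2';\tilde v|v)+H(Y_2'|v\tilde v)\le I(v;Y_2')+(1-\pi)d\log q .$$
Combining these bounds and using the choice of $d$,
$$aH(v|Y_2')\le a+\nu I(v;Y_2')+\varepsilon\big[d\log q-H(Y_2'|v)\big].$$
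This proves the lemma, since $F'=aH(v|Y_2')-\nu I(v;Y_2')+\varepsilon H(Y_2'|v)$. ∎

### D. The Benchmark on the Combined Channel

The channel of Theorem 4 consists of the two components in parallel. Consider $n\le k$ uses with any input distribution. Let $Z,A,B$ be the sequences $X_1^n,Y_1^n,Y_2^n$ of the list component. Let $A',B'$ be the two output sequences of the line component. Note that $A'$ is also its primary input sequence. We have
$$H(BB'|ZA')\le H(B'|A')+H(B|ZB'),$$
$$H(BB'|ZAA')\le H(B'|AA')+H(B|ZAB'),$$
$$aH(AA')+\lambda_1H(B'|AA')\le aH(A'B')+aH(A|B')+\alpha H(B'|A').$$
Together with $H(BB')=H(B')+H(B|B')$, these give
$$F\le F'+\big[aH(A|B')-\beta H(B|B')+\mu H(B|ZB')+\lambda_1H(B|ZAB')\big].$$

Condition on a value of $B'$. By the chain rule, the bracket is then at most
$$\sum_{i=1}^n\big[aH(A_i)+F_0(B^{i-1})\big],$$
where the $i$th term is evaluated at use $i$. Lemma 3 applies to every term, with $\chi=1$ for the first. So the bracket is at most $na(D+m)N-a\iota N+O(\log N)$.

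One use of the combined channel has
$$\log|\mathcal Y_1|=(D+m)N+(d+1)\log q,\qquad\log|\mathcal Y_2|=LN+2d\log q .$$
Lemma 4, and Lemma 1 applied to $n$ uses, now give
$$h_\lambda(\mathcal R_n)\le\Psi-\frac{a\iota N}{n}+O(\log N),\qquad n\le k,\tag{16}$$
where
$$\Psi=\lambda_1(D+m)N+\beta LN+\big[\lambda_0(d+1)+\lambda_2d-\beta\big]\log q .$$

### E. The Code Over $m=k+1$ Slots

**Inputs:** On the line component, choose all points and all cognitive inputs independently and uniformly. Let $Q$ be the sequence of the $m$ points.

On the list component, choose $\omega$ and $X_2$ uniformly, and use them in all $m$ slots. In slot $i$, take $j=i$ and a fresh uniform $r$ whose $i$th block is zero. All these choices are independent of each other and of the line inputs.

Put $\sigma_1=0$. Since $m\log q=(m-1)LN$, we can let $(\sigma_2,\dots,\sigma_m)$ be a bijective encoding of the $m$ first coordinates $v_0$. Let $U$ be the whole primary input of both components over the $m$ slots. It determines $Q$.

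**Rates:** Receiver 1 observes $Q$ directly. Receiver 2 obtains the shifts as differences of its list outputs. It therefore knows every $v_0$, and it recovers every $\bar v$ from its line outputs. Hence the mutual information between $Q$ and either receiver's outputs is $m(d+1)\log q$.

Write $\Gamma(\omega,X_2)=(c,K)$. In slot $i$, receiver 1 observes $\omega_i$ and the $i$th block of $K+\bar\sigma_i$. After $m$ slots it knows $\omega$ and $K$, and so it recovers every $r$. Its outputs thus determine $U$. The second coordinate of (5) is therefore $H(U|Q)=m(D+m-1)N$.

The third coordinate of (5) is $H(c|\omega)+md\log q$. Apply Lemma 2 to the $2^{LN}$ subsets of $\mathcal Z$ on which $c$ is fixed. Each has at most $2^{mtN}\le2^{\tau N}$ elements. So for all but $2^{3LN}$ of the $2^{mDN}$ values of $\omega$, each $c$ arises from at most $2^{O(\log N)}$ values of $X_2$. It follows that $H(c|\omega)\ge\eta N-O(\log N)$.

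By (5) and Theorem 2, applied to $m$ uses, $\mathcal R_m$ contains a triple with
$$R_0=(d+1)\log q,\qquad R_1=(D+m-1)N,\qquad R_2\ge d\log q+\frac{\eta N}{m}-O(\log N).$$

**Comparison:** Using $\log q=(m-1)LN/m$ and (12),
$$\lambda\cdot R\ge\Psi+\frac Nm(\lambda_2\eta-\beta L-\lambda_1m)-O(\log N)=\Psi-\frac{a\iota N}{k+1}-O(\log N).$$
By (16),
$$h_\lambda(\mathcal R_{k+1})-\max_{n\le k}h_\lambda(\mathcal R_n)\ge\frac{a\iota N}{k(k+1)}-O(\log N).$$
The theorem follows for all large admissible $N$, with $\gamma=a\iota/(2k(k+1))$. ∎

## REFERENCES

[1] M. Monemizadeh, G. Abed Hodtani, and H. Fehri, "An achievable rate region for cognitive radio channel with common message," arXiv:1108.1933, 2011.

[2] S. Rini, D. Tuninetti, and N. Devroye, "New inner and outer bounds for the discrete memoryless cognitive interference channel and some capacity results," arXiv:1003.4328, 2010.

[3] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 3, 1979.

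[4] S. I. Gel'fand and M. S. Pinsker, "Capacity of a broadcast channel with one deterministic component," *Probl. Inf. Transm.*, vol. 16, no. 1, 1980.

[5] Y. Liang, A. Somekh-Baruch, H. V. Poor, S. Shamai, and S. Verdú, "Capacity of cognitive interference channels with and without secrecy," *IEEE Trans. Inf. Theory*, vol. 55, no. 2, 2009.

[6] A. A. Gohari, A. El Gamal, and V. Anantharam, "On Marton's inner bound for the general broadcast channel," arXiv:1006.5166, 2010.

[7] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of the Han–Kobayashi achievable region for interference channels," in *Proc. IEEE ISIT*, 2015.

[8] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[9] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853, 2026.

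[10] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[11] C. Nair and A. El Gamal, "An outer bound to the capacity region of the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

[12] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
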